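\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\intv}[2]{\llbracket #1,#2\rrbracket}

\begin{document}

\title{Secure Distributed Storage: Optimal Trade-Off Between Storage Rate and the Fraction of Exposed Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file made of $n$ records of $N$ bits is stored on $T$ servers. Any $\tau$ servers must recover the file, whereas the view of any $z$ colluding servers may depend on at most a fraction $\alpha$ of the records. No distribution is assumed for the file. For all $1\leq z<\tau\leq T$, we determine (i) the minimum storage and (ii) the minimum randomness at the encoder. Our lower bounds hold for all $n$ and $N$, and one linear scheme meets both when $\alpha$ is rational, $n$ is suitably divisible, and $N\geq T$. As $T\to\infty$, the optimal share size per file bit tends to $\frac1\tau+\frac{z}{\tau(\tau-z)}(1-\alpha)^{\tau/z}$. We then prove that, when $n\to\infty$ and $\log n=o(N)$, the same trade-off is optimal under two other criteria: mutual information leakage of at most $\alpha$ times the file entropy for independent records with arbitrary unknown distributions, and $(\epsilon,\alpha)$-differential privacy with $\epsilon=o(N)$.
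\end{abstract}

\section{Introduction}

Secret sharing \cite{shamir,blakley} protects stored data against the breach of some of the servers, but it is expensive: in a perfect threshold scheme, every share is at least as large as the data \cite{karnin}. Chou and Kliewer \cite{ck24} asked how much storage can be saved by accepting some leakage. They required that any $\tau$ of $T$ servers recover a file $F$ and that any $z$ servers learn at most $\alpha H(F)$ bits about it, and they found the optimal storage and randomness. Their scheme treats the file as uniformly distributed, and encodes a fraction $\min(1,\alpha\tau/z)$ of it without any key. If the file is not uniform, or if the colluding servers already know most of it, then the leaked bits may be all that they were missing.

In this paper, we determine how much can be saved when the guarantee may not rely on the distribution of the data. The file consists of $n$ records of $N$ bits. We require that a breach of any $z$ servers involve at most a fraction $\alpha$ of the records, in the sense that the distribution of the breached shares does not depend on the other records at all. We obtain the optimal storage and randomness for every $(T,\tau,z)$ and $\alpha$. The lower bounds hold for all $n$ and $N$. For $N\geq T$, they are met up to $O(1/n)$ per file bit, and exactly under divisibility conditions.

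This requirement may look much stronger than a bound on mutual information. We show that it has the same cost when the records are many and long, i.e., when $n\to\infty$ and $\log n=o(N)$. In this regime, our trade-off is also optimal for the criterion of \cite{ck24} imposed on all files with independent records, and for $(\epsilon,\alpha)$-differential privacy with $\epsilon=o(N)$.

\subsection{Previous work}
Ramp schemes \cite{yamamoto,bm} reduce the share size by separating the privacy threshold $z$ from the reconstruction threshold $\tau$, and their optimal randomness is given in \cite{blundo96}. Non-perfect schemes, in which each coalition learns a prescribed amount of information, are studied in \cite{yoshida,farras}. The trade-off between storage and mutual information leakage was found in \cite{ck20} for $\tau=T=z+1$ and in \cite{ck24} in general. It has since been used for storage with shared keys \cite{keshvari}. In these works, nonzero leakage is evaluated for one distribution of the secret. Strongly secure ramp schemes \cite{yamamoto} do protect individual symbols of the secret from coalitions that learn something, but they rely on the uniformity of the other symbols.

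Multi-secret sharing \cite{jackson,blundo94} and distributed multi-user secret sharing \cite{khalesi} encode several secrets jointly, for access structures that are given in advance. Approximate differential privacy was introduced in \cite{dwork}, and its relation to the mutual information of one record given the others is studied in \cite{cuff}.

\subsection{Comparison to previous work}
The optimal rates of \cite{ck24} do not depend on $T$ and have two linear pieces. Ours have $T-\tau+2$ pieces, of which the first and the last are those of \cite{ck24}. Unlike in multi-secret sharing, the designer chooses which records are exposed to which coalitions, so the converse must cover every such choice.

The optimal scheme is also different. The scheme of \cite{ck24} erasure-codes one part of the file and secret-shares the rest. In our setting, when $T>\tau$ and $0<\alpha<1$, every scheme that encodes the records separately is suboptimal. Instead, we let each server store unencrypted linear combinations of its own subset of the records. Different sets of $\tau$ servers then miss different records, and a single secret-shared block of parities completes all of them. Indexing records by subsets of servers is borrowed from coded caching \cite{caching}, and the use of generic matrices is standard \cite{edmonds,km}.

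Our converse has three steps. The first is an entropy inequality, which for $\alpha=0$ reduces to a standard averaging argument in the style of Han \cite{han}. The second is a counting inequality that identifies the best pattern of exposure. The third shows that mutual information privacy and differential privacy both force a random set of records to be almost perfectly hidden.

\subsection{Paper organization}
Section \ref{secps} defines the problem and recalls the results of \cite{ck24}. Section \ref{secres} states our results. Achievability is proved in Section \ref{secach}, and the converses in Sections \ref{secc1} and \ref{secc2}. Section \ref{secconcl} concludes.

\section{Problem statement and review of known results}\label{secps}

Notation: For integers $a,b$, let $\intv{a}{b}\triangleq\{a,\dots,b\}$. Let $[x]^+\triangleq\max(0,x)$ and $(x)_j\triangleq x(x-1)\cdots(x-j+1)$, with $(x)_0=1$. Let $\cT\triangleq\intv{1}{T}$, and let $[\cT]^{=j}$ be the set of its subsets of size $j$. Logarithms are in base two. Throughout, $1\leq z<\tau\leq T$, $\alpha\in[0,1]$, and
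\[
k\triangleq\tau-z .
\]
The constants in $O(\cdot)$ depend only on $T$.

\subsection{Problem statement}
The file is $F=(F_1,\dots,F_n)$, where each record $F_i$ belongs to $\{0,1\}^N$, so that $|F|=nN$. For $\cG\subseteq\intv{1}{n}$, we write $F_{\cG}\triangleq(F_i)_{i\in\cG}$ and $\cG^c\triangleq\intv{1}{n}\setminus\cG$. We write $F_{-i}$ for $F_{\{i\}^c}$.

\begin{defn}
A $(\tau,(\lambda_t)_{t\in\cT},\rho)$ coding scheme consists of
\begin{itemize}
\item randomness $R$, uniform on $\{0,1\}^{\rho}$ and independent of $F$;
\item for each $t\in\cT$, an encoder that maps $(F,R)$ to the share $M_t\in\{0,1\}^{\lambda_t}$ of Server $t$;
\item for each $\cA\in[\cT]^{=\tau}$, a decoder that returns $F$ from $M_{\cA}\triangleq(M_t)_{t\in\cA}$, for every value of $(F,R)$.
\end{itemize}
\end{defn}

\begin{defn}
We consider three privacy conditions. Each must hold for every $\cS\in[\cT]^{=z}$.
\begin{enumerate}[(P1)]
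\item (Bounded exposure) There is a set $\cE_{\cS}\subseteq\intv{1}{n}$ with $|\cE_{\cS}|\leq\alpha n$ such that the distribution of $M_{\cS}$ given $F=f$ depends only on $f_{\cE_{\cS}}$.
\item (Universal mutual information privacy) For every distribution of $F$ under which the records are independent,
\begin{equation}\label{eqmi}
I(F;M_{\cS})\leq\alpha H(F).
\end{equation}
\item ($(\epsilon,\alpha)$-differential privacy, where $\epsilon\geq0$) For all files $f,f'$ that differ in one record, and every set $\mathcal D$,
\[
\PP[M_{\cS}\in\mathcal D\mid F=f]\leq e^{\epsilon}\,\PP[M_{\cS}\in\mathcal D\mid F=f']+\alpha .
\]
\end{enumerate}
In statements about (P2), we set $\epsilon\triangleq0$.
\end{defn}

Under each condition, we want to minimize the total storage $\sum_{t\in\cT}\lambda_t$ and the randomness $\rho$. We do not assume that the scheme is linear or symmetric.

\subsection{Previous results}
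Suppose that \eqref{eqmi} is required only for a uniform file. By \cite[Ths. 1 and 2]{ck24}, the optimal randomness and the optimal average share size, per file bit, are
\begin{equation}\label{eqck}
\rho_{\rm u}(\alpha)=\frac{[z-\tau\alpha]^+}{k},\qquad
\lambda_{\rm u}(\alpha)=\frac{1+\rho_{\rm u}(\alpha)}{\tau}=\max\left(\frac{1-\alpha}{k},\frac1\tau\right).
\end{equation}
Our proofs do not use this result.

\subsection{Discussion of the privacy conditions}
Conditions (P1) and (P3) do not refer to any distribution of the file. Condition (P1) limits the number of records affected by a breach. Condition (P3) limits what a breach reveals about any one record. Condition (P2) is the criterion of \cite{ck24} for records that come from independent sources about which the encoder knows nothing. The records need not be identically distributed, and some may be constant, which models records known to the colluding servers. Theorem \ref{th3} shows that if independence is dropped from (P2), then leakage $\alpha<1$ saves only a bounded number of bits.

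\section{Main results}\label{secres}

For $m\in\intv{\tau-1}{T}$, define
\[
\alpha_m\triangleq1-\frac{\binom mz}{\binom Tz},\qquad g_m\triangleq\frac{\binom m\tau}{\binom T\tau}.
\]
Then $0=\alpha_T<\alpha_{T-1}<\dots<\alpha_{\tau-1}<1$, $g_T=1$, and $g_{\tau-1}=0$. Let $\Psi$ be the piecewise linear function that joins the consecutive points $(\alpha_m,g_m)$ and vanishes for $\alpha\geq\alpha_{\tau-1}$. Define
\begin{equation}\label{eqdef}
\rho^\star(\alpha)\triangleq\frac zk\Psi(\alpha),\qquad
\lambda^\star(\alpha)\triangleq\frac{1+\rho^\star(\alpha)}\tau=\frac{1-\Psi(\alpha)}\tau+\frac{\Psi(\alpha)}k .
\end{equation}

We will also use a second expression for $\rho^\star$. For $m\in\intv{\tau}{T}$, let
\begin{equation}\label{eqline}
\ell_m(\alpha)\triangleq\frac{\tau(1-\alpha)}{k}\cdot\frac{(m-z)_k}{(T-z)_k}-\frac{(m)_\tau}{(T)_\tau}.
\end{equation}
From $(m)_z(m-z)_k=(m)_\tau$ and $(m-1)_z(m-z)_k=(m-z)(m-1)_{\tau-1}$, we get $\ell_m(\alpha_m)=\frac zkg_m$ and $\ell_m(\alpha_{m-1})=\frac zkg_{m-1}$. Thus $\rho^\star=\ell_m$ on $[\alpha_m,\alpha_{m-1}]$. The slope of $\ell_m$ lies in $[-\tau,0)$ and strictly increases as $m$ decreases. Hence $\rho^\star$ is convex, non-increasing, and $\tau$-Lipschitz, and
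\begin{equation}\label{eqmax}
\rho^\star(\alpha)=\max_{m\in\intv{\tau}{T}}[\ell_m(\alpha)]^+ .
\end{equation}

\begin{thm}\label{th1}
For all $n,N\geq1$, every coding scheme that satisfies (P1) has
\[
\frac1T\sum_{t\in\cT}\lambda_t\geq\lambda^\star(\alpha)|F|,\qquad \rho\geq\rho^\star(\alpha)|F| .
\]
Conversely, if $N\geq T$, then there is a linear scheme with shares of equal size that satisfies (P1) and meets both bounds up to $O(N)$ bits. If $\alpha$ is rational and $n$ is a multiple of a suitable integer $n_0(T,\tau,z,\alpha)$, then this scheme meets both bounds with equality.
\end{thm}
\begin{proof}
See Section \ref{secach} for achievability and Section \ref{secc1} for the converse.
\end{proof}

\begin{thm}\label{th2}
Let $n\geq2$ and $N\geq T$. Every coding scheme that satisfies (P2) or (P3) has
\[
\frac{1}{T|F|}\sum_{t\in\cT}\lambda_t\geq\lambda^\star(\alpha)-O\!\left(\frac{\log(nN)+\epsilon}{N}\right),\qquad
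\frac{\rho}{|F|}\geq\rho^\star(\alpha)-O\!\left(\frac{\log(nN)+\epsilon}{N}\right).
\]
Conversely, there is a scheme that satisfies both (P2) and (P3) with $\epsilon=0$, and has
\[
\max_{t\in\cT}\frac{\lambda_t}{|F|}\leq\lambda^\star(\alpha)+O\!\left(\frac{\log n}{n}\right),\qquad
\frac{\rho}{|F|}\leq\rho^\star(\alpha)+O\!\left(\frac{\log n}{n}\right).
\]
In particular, if $T$ is fixed, $n\to\infty$, and $\log n+\epsilon=o(N)$, then the optimal rates under either condition converge to $\lambda^\star(\alpha)$ and $\rho^\star(\alpha)$.
\end{thm}
\begin{proof}
See Section \ref{secach} for achievability and Section \ref{secc2} for the converse.
\end{proof}

The first corollary identifies the values of $\alpha$ for which the uniformity of the file is not needed to attain \eqref{eqck}.

\begin{cor}
We have $(\lambda^\star(\alpha),\rho^\star(\alpha))=(\lambda_{\rm u}(\alpha),\rho_{\rm u}(\alpha))$ if and only if $\alpha\leq z/T$ or $\alpha\geq1-\binom{\tau-1}z/\binom Tz$. In particular, equality holds for all $\alpha$ if and only if $T=\tau$.
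\end{cor}
\begin{proof}
We have $\rho_{\rm u}=[\ell_T]^+$ and $\alpha_{T-1}=z/T$. Moreover, $\rho^\star=\ell_T$ exactly on $[0,\alpha_{T-1}]$, and $\rho^\star=0$ exactly on $[\alpha_{\tau-1},1]$.
\end{proof}

\begin{cor}
For fixed $(\tau,z,\alpha)$ and $T\to\infty$,
\[
\rho^\star(\alpha)\to\frac{z}{\tau-z}(1-\alpha)^{\tau/z},\qquad
\lambda^\star(\alpha)\to\frac1\tau+\frac{z}{\tau(\tau-z)}(1-\alpha)^{\tau/z}.
\]
\end{cor}
\begin{proof}
If $m/T\to x$, then $\alpha_m\to1-x^z$ and $g_m\to x^\tau$. The claim follows since $\Psi$ is monotone.
\end{proof}

The two linear pieces of \eqref{eqck} are the tangents to these limit curves at $\alpha=0$ and $\alpha=1$. Our last result shows that neither joint encoding of the records nor the independence assumption in (P2) can be dropped. Call a scheme \emph{separate} if each record is encoded by its own coding scheme with its own independent randomness, and each share is the concatenation of the $n$ resulting pieces. The pieces may have arbitrary sizes.

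\begin{thm}\label{th3}
\begin{enumerate}[(i)]
\item If $T>\tau$, then every separate scheme that satisfies (P1) has
\[
\frac1T\sum_{t\in\cT}\lambda_t\geq\lambda_{\rm sep}(\alpha)|F|,\qquad\text{where }\lambda_{\rm sep}(\alpha)\triangleq\frac\alpha\tau+\frac{1-\alpha}k .
\]
\item If $\alpha<1$ and \eqref{eqmi} holds for all $\cS\in[\cT]^{=z}$ and all distributions of $F$, then
\[
\frac1T\sum_{t\in\cT}\lambda_t\geq\frac1k\left(|F|-2\log\frac3{1-\alpha}\right).
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The rate $\lambda_{\rm sep}(\alpha)$ is the cost of erasure coding a fraction $\alpha$ of the records and secret sharing the others. It is strictly larger than $\lambda^\star(\alpha)$ for $0<\alpha<1$, because convexity and $\Psi(\alpha_{\tau-1})=0$ give $\Psi(\alpha)<1-\alpha$.

\begin{ex}
Let $(T,\tau,z)=(3,2,1)$, $\alpha=1/3$, and $n=3$. With a key $R$ of $N$ bits, store
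\[
M_1=(F_1,R),\qquad M_2=(F_2,R\oplus F_3),\qquad M_3=(F_3,R\oplus F_1\oplus F_2).
\]
Any two servers recover the file, and the view of Server $t$ depends only on $F_t$. Each share has $2N$ bits, which is optimal. Separate encoding needs $2.5N$ bits on average, and perfect privacy needs $3N$ bits. Table \ref{tab} gives the rates for a larger system.
\end{ex}

\begin{table}[h]
\centering
\caption{Rates at some corner points for $(T,\tau,z)=(12,7,3)$}\label{tab}
\begin{tabular}{c|ccc|cc}
$\alpha$&$\lambda_{\rm u}$&$\lambda^\star$&$\lambda_{\rm sep}$&$\rho_{\rm u}$&$\rho^\star$\\ \hline
0&0.250&0.250&0.250&0.750&0.750\\
0.250&0.188&0.188&0.223&0.313&0.313\\
0.455&0.143&0.159&0.201&0&0.114\\
0.618&0.143&0.148&0.184&0&0.034\\
0.909&0.143&0.143&0.153&0&0
\end{tabular}
\end{table}

\section{Achievability proof of Theorems \ref{th1} and \ref{th2}}\label{secach}

Let $N\geq T$ and $q\triangleq2^N$. We regard $F$ as a column vector in $\mathbb F_q^n$.

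\subsection{Preliminary definitions}
\subsubsection{Ramp secret sharing}
To share $k$ symbols as in \cite{yamamoto,bm}, use them as the $k$ highest coefficients of a polynomial of degree less than $\tau$. Draw the $z$ lowest coefficients uniformly, and give the servers the values of the polynomial at $T$ distinct points of $\mathbb F_q$. Any $\tau$ values determine the $k$ symbols. Any $z$ values are jointly uniform, whatever the symbols are.

\subsubsection{Placement}
A placement is a family of sets $\cP_i\subseteq\cT$, $i\in\intv{1}{n}$. Record $i$ is \emph{visible} to Server $t$ if $t\notin\cP_i$. For $\cS\subseteq\cT$, let $\cE_{\cS}\triangleq\{i:\cS\not\subseteq\cP_i\}$ be the set of records that are visible to at least one server in $\cS$.

\subsection{Coding scheme for a given placement}
\begin{lem}\label{lemach}
Suppose that a placement and an integer $w\geq0$ satisfy
\begin{equation}\label{eqhall}
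|\cE_{\cS}|\geq w|\cS|\quad\text{for all $\cS\subseteq\cT$ with $|\cS|\leq\tau$}.
\end{equation}
Let $v\triangleq\lceil(n-\tau w)/k\rceil$. Then there is a linear coding scheme with $\lambda_t=(w+v)N$ for all $t$ and $\rho=zvN$, in which the distribution of $M_{\cS}$ given $F=f$ depends only on $f_{\cE_{\cS}}$, for every $\cS\in[\cT]^{=z}$.
\end{lem}
\begin{proof}
For $t\in\cT$, let $V_t$ be a $w\times n$ matrix whose column $i$ is zero if $t\in\cP_i$. Let $V_0$ be an $(n-\tau w)\times n$ matrix. Treat all the entries that are not forced to be zero as distinct indeterminates.

Fix $\cA\in[\cT]^{=\tau}$, and stack $V_0$ and $(V_t)_{t\in\cA}$ into an $n\times n$ matrix. By \eqref{eqhall} and Hall's theorem, the $\tau w$ rows of $(V_t)_{t\in\cA}$ can be matched to distinct records, each visible to the server of its row. Match the rows of $V_0$ to the remaining records. Setting the matched entries to one and all the others to zero gives a permutation matrix, so the determinant is a nonzero polynomial. The product of these determinants over all $\cA$ has degree at most $\binom T\tau<q$ in each indeterminate. Hence some assignment in $\mathbb F_q$ makes all of them nonzero. Fix such an assignment.

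Pad $V_0F$ with zeros to $kv$ symbols, and share it with $v$ independent uses of the ramp scheme. Server $t$ stores $V_tF$ and its $v$ ramp shares. The servers in $\cA$ obtain $V_0F$ and $(V_tF)_{t\in\cA}$, and hence $F$. For $|\cS|=z$, the ramp shares of $\cS$ are uniform for every file, and $(V_tF)_{t\in\cS}$ is a function of $F_{\cE_{\cS}}$.
\end{proof}

\subsection{Achievability proof of Theorem \ref{th1}}
We may assume that $\alpha\leq\alpha_{\tau-1}$, since the rates are constant beyond this point. Write $\alpha=\theta\alpha_m+(1-\theta)\alpha_{m-1}$ with $m\in\intv{\tau}{T}$ and $\theta\in[0,1]$. Then $\Psi(\alpha)=\theta g_m+(1-\theta)g_{m-1}$.

Use each subset of $\cT$ of size $m$ as the set $\cP_i$ of $\lfloor\theta n/\binom Tm\rfloor$ records. Use each subset of size $m-1$ for $\lfloor(1-\theta)n/\binom T{m-1}\rfloor$ records. Set $\cP_i=\cT$ for the $O(1)$ records that remain. By symmetry, $|\cE_{\cS}|=\nu(|\cS|)$ for some function $\nu$. A fraction $\binom mj/\binom Tj$ of the subsets of size $m$ contain a given set of size $j$. Therefore,
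\[
\nu(z)\leq\alpha n,\qquad \nu(\tau)=(1-\Psi(\alpha))n-O(1).
\]
The increment $\nu(j+1)-\nu(j)$ counts the records that are visible to one given server and to none of $j$ others, so it is non-increasing in $j$. Since $\nu(0)=0$, we get $\nu(j)\geq j\nu(\tau)/\tau$ for $j\leq\tau$. Hence \eqref{eqhall} holds with $w\triangleq\lfloor\nu(\tau)/\tau\rfloor$. Lemma \ref{lemach} gives a scheme that satisfies (P1), with
\[
w=\frac{1-\Psi(\alpha)}{\tau}\,n+O(1),\qquad v=\frac{\Psi(\alpha)}k\,n+O(1).
\]
By \eqref{eqdef}, this scheme meets both bounds up to $O(N)$ bits. If $\alpha$ is rational, then so are $\theta$ and $\Psi(\alpha)$, and no rounding occurs when $n$ is a multiple of a suitable $n_0$.

\begin{rem}
Near-optimal storage does not need exponentially many records. Draw the sets $\cP_i$ independently, each being a uniform subset of size $m$ with probability $\theta$, and of size $m-1$ otherwise. Let $\eta>0$ and $n\geq\eta^{-2}\tau\ln T$. By Hoeffding's inequality and the union bound, some outcome has $|\cE_{\cS}|$ within $\eta n$ of its mean for all $|\cS|\leq\tau$. Then \eqref{eqhall} holds with $w=\lfloor n[(1-\Psi(\alpha))/\tau-\eta]^+\rfloor$. The resulting scheme exposes a fraction at most $\alpha+\eta$ of the records, and has $\lambda_t/|F|\leq\lambda^\star(\alpha)+\tau\eta+(\tau+1)/n$.
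\end{rem}

\subsection{Achievability proof of Theorem \ref{th2}}
Take the above scheme for $\alpha'\triangleq\alpha n/(n+1)$. Let $J$ be a uniform integer of $2\lceil\log n\rceil$ bits reduced modulo $n$, so that each value of $J$ has probability at most $(n+1)/n^2$. Shift the list of records cyclically by $J$ positions before encoding, and append $J$ to every share. The changes in the rates are $O(\frac{\log n}n)$.

Fix $\cS\in[\cT]^{=z}$. Let $\pi_i$ be the probability that the shift moves record $i$ into $\cE_{\cS}$. Then $\pi_i\leq\alpha'n(n+1)/n^2=\alpha$. Given any other value of $J$, the view of $\cS$ does not depend on $F_i$. This proves (P3) with $\epsilon=0$. If the records are independent, then
\[
I(F;M_{\cS})\stackrel{(a)}=I(F;M_{\cS}|J)\stackrel{(b)}\leq\sum_{i=1}^n\pi_iH(F_i)\leq\alpha H(F),
\]
where
\begin{enumerate}[(a)]
\item holds because $J$ is part of $M_{\cS}$ and is independent of $F$;
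\item holds because, given $J$, the view depends on $F$ only through the records moved into $\cE_{\cS}$.
\end{enumerate}
This proves (P2).

\section{Converse proof of Theorem \ref{th1}}\label{secc1}

We prove a more general bound, in which the records need only be approximately hidden. Section \ref{secc2} uses this generality.

\begin{prop}\label{prop}
Let $F\in(\{0,1\}^N)^n$ and $(M_t)_{t\in\cT}$ have any joint distribution on finite sets such that $F$ is a function of $M_{\cA}$ for each $\cA\in[\cT]^{=\tau}$. For each $\cS\in[\cT]^{=z}$, let $\cG_{\cS}$ be any subset of $\intv{1}{n}$. Define
\[
\Delta_{\cS}\triangleq N|\cG_{\cS}|-H(F_{\cG_{\cS}}|M_{\cS},F_{\cG_{\cS}^c})\geq0,\qquad
\Delta\triangleq\sum_{\cS\in[\cT]^{=z}}\Delta_{\cS},\qquad
a\triangleq1-\frac{1}{n\binom Tz}\sum_{\cS\in[\cT]^{=z}}|\cG_{\cS}| .
\]
Then
\[
K_0\triangleq\frac1{\binom T\tau}\sum_{\cA\in[\cT]^{=\tau}}H(M_{\cA}|F)\geq\rho^\star(a)\,nN-\tau z\Delta .
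\]
\end{prop}

The proposition is proved in Sections \ref{secent} and \ref{seccount}. For $\cC\subseteq\cT$ with $|\cC|<z$, let $\cG_{\cC}$ be the union of the sets $\cG_{\cS}$ over all $\cS\in[\cT]^{=z}$ that contain $\cC$. Note that $\cG_{\cC}$ can only shrink when $\cC$ grows.

\subsection{An entropy inequality}\label{secent}
Let $|\cC|\leq z$ and $\cG\subseteq\cG_{\cC}$. Partition $\cG$ into possibly empty parts $\cG'_{\cS}\subseteq\cG_{\cS}$, indexed by the sets $\cS\supseteq\cC$ of size $z$. We have
\begin{align}
H(F_{\cG}|M_{\cC},F_{\cG^c})
&\stackrel{(a)}\geq\sum_{\cS}H(F_{\cG'_{\cS}}|M_{\cS},F_{(\cG'_{\cS})^c})\nonumber\\
&\stackrel{(b)}\geq\sum_{\cS}\left(H(F_{\cG_{\cS}}|M_{\cS},F_{\cG_{\cS}^c})-N|\cG_{\cS}\setminus\cG'_{\cS}|\right)\nonumber\\
&\geq N|\cG|-\Delta,\label{eqhid}
\end{align}
where
\begin{enumerate}[(a)]
\item follows from the chain rule and further conditioning;
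\item follows from the chain rule, since each record has entropy at most $N$.
\end{enumerate}

Now fix $j\in\intv{1}{z}$, $\cA\in[\cT]^{=\tau}$, and $\cC\subset\cA$ with $|\cC|=j-1$. Let $p_j\triangleq|\cA\setminus\cC|=\tau-j+1\geq2$, and define
\begin{equation}\label{eqG}
\cG\triangleq\bigcap_{t\in\cA\setminus\cC}\cG_{\cC\cup\{t\}},\qquad Z\triangleq(M_{\cC},F_{\cG^c}).
\end{equation}
Thus $\cG$ consists of the records that stay hidden when any one server of $\cA$ joins $\cC$. With sums over $t\in\cA\setminus\cC$,
\begin{align}
\sum_tH(M_t|M_{\cC},F)
&\stackrel{(a)}=\sum_t\left(H(M_t|Z)-H(F_{\cG}|Z)+H(F_{\cG}|Z,M_t)\right)\nonumber\\
&\stackrel{(b)}\geq H(M_{\cA}|Z)-p_jH(F_{\cG}|Z)+p_j(N|\cG|-\Delta)\nonumber\\
&\stackrel{(c)}=H(M_{\cA}|M_{\cC},F)-(p_j-1)H(F_{\cG}|Z)+p_j(N|\cG|-\Delta)\nonumber\\
&\stackrel{(d)}\geq H(M_{\cA}|M_{\cC},F)+N|\cG|-p_j\Delta,\label{eqstep}
\end{align}
where
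\begin{enumerate}[(a)]
\item follows by expanding $I(M_t;F_{\cG}|Z)$ in two ways;
\item follows from subadditivity and from \eqref{eqhid} applied to $\cC\cup\{t\}$;
\item holds because $M_{\cA}$ determines $F$, so that $H(M_{\cA}|Z)=H(F_{\cG}|Z)+H(M_{\cA}|M_{\cC},F)$;
\item holds because $H(F_{\cG}|Z)\leq N|\cG|$.
\end{enumerate}

Let $K_j$ be the average of $H(M_{\cA}|M_{\cC},F)$ over all pairs $\cC\subset\cA$ with $|\cC|=j$ and $|\cA|=\tau$. Let $u_j$ be the average size of the set $\cG$ in \eqref{eqG} over all pairs with $|\cC|=j-1$. Since
\[
H(M_t|M_{\cC},F)=H(M_{\cA}|M_{\cC},F)-H(M_{\cA}|M_{\cC\cup\{t\}},F),
\]
averaging \eqref{eqstep} gives $p_j(K_{j-1}-K_j)\geq K_{j-1}+Nu_j-p_j\Delta$. After division by $p_j(p_j-1)$, we obtain
\[
\frac{K_{j-1}}{\tau-j+1}-\frac{K_j}{\tau-j}\geq\frac{Nu_j}{p_j(p_j-1)}-\Delta .
\]
Summing over $j\in\intv{1}{z}$ and using $K_z\geq0$ yields
\begin{equation}\label{eqK}
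\frac{K_0}\tau\geq N\sum_{j=1}^z\frac{u_j}{p_j(p_j-1)}-z\Delta .
\end{equation}

\subsection{A counting inequality}\label{seccount}
We bound the sum in \eqref{eqK} one record at a time. Fix $i\in\intv{1}{n}$. For $j\leq z$, call an ordered tuple $(t_1,\dots,t_j)$ of distinct servers \emph{blind} if $i\in\cG_{\{t_1,\dots,t_j\}}$. Every prefix of a blind tuple is blind. Let $\mathcal B_j(i)$ be the set of blind tuples of length $j$. For $\mathbf t\in\mathcal B_{j-1}(i)$, let $d_i(\mathbf t)$ be the number of servers that extend $\mathbf t$ to a blind tuple. Then
\begin{equation}\label{eqB}
|\mathcal B_0(i)|\leq1,\qquad
\sum_{\mathbf t\in\mathcal B_{j-1}(i)}d_i(\mathbf t)=|\mathcal B_j(i)|,\qquad
\sum_{i=1}^n|\mathcal B_z(i)|=(T)_z(1-a)n .
\end{equation}

A uniform pair $(\cC,\cA)$ is obtained by drawing one of the $(T)_\tau$ ordered tuples of $\tau$ distinct servers and taking its first $j-1$ entries as $\cC$. Record $i$ belongs to the set $\cG$ in \eqref{eqG} exactly when each of the other $p_j$ entries extends this prefix to a blind tuple. Hence
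\begin{equation}\label{equ}
u_j=\frac1{(T)_\tau}\sum_{i=1}^n\ \sum_{\mathbf t\in\mathcal B_{j-1}(i)}(d_i(\mathbf t))_{p_j}.
\end{equation}

For integers $d,s\geq0$ and $p\geq2$, we have
\begin{equation}\label{eqsec}
\frac{(d)_p}{p(p-1)}\geq d\,\frac{(s)_{p-1}}{p-1}-\frac{(s+1)_p}{p}.
\end{equation}
Indeed, the left side is convex on the nonnegative integers $d$, since its second difference is $(d)_{p-2}\geq0$. The right side is affine in $d$ and agrees with the left side at $d=s$ and $d=s+1$.

Fix $m\in\intv{\tau}{T}$, and let $b_j\triangleq(m-j)_{\tau-j}/(\tau-j)$ for $j\in\intv{0}{z}$. With $p=p_j$ and $s=m-j$, the right side of \eqref{eqsec} is $d\,b_j-b_{j-1}$. Therefore,
\begin{align*}
\sum_{j=1}^z\frac{u_j}{p_j(p_j-1)}
&\stackrel{(a)}\geq\frac1{(T)_\tau}\sum_{i=1}^n\sum_{j=1}^z\left(|\mathcal B_j(i)|\,b_j-|\mathcal B_{j-1}(i)|\,b_{j-1}\right)\\
&\stackrel{(b)}\geq\frac{n}{(T)_\tau}\left((T)_z(1-a)b_z-b_0\right)\\
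&\stackrel{(c)}=\frac n\tau\,\ell_m(a),
\end{align*}
where
\begin{enumerate}[(a)]
\item follows from \eqref{eqB}, \eqref{equ}, and \eqref{eqsec};
\item follows by telescoping and from \eqref{eqB};
\item follows from \eqref{eqline} and $(T)_\tau=(T)_z(T-z)_k$.
\end{enumerate}
With \eqref{eqK}, this gives $K_0\geq\ell_m(a)nN-\tau z\Delta$ for every $m\in\intv{\tau}{T}$. Since also $K_0\geq0$, Proposition \ref{prop} follows from \eqref{eqmax}.

\subsection{Lower bounds on storage and randomness}
Consider any coding scheme, and let $F$ be uniform. For each $\cA\in[\cT]^{=\tau}$, we have $\rho\geq H(M_{\cA}|F)$ and $\sum_{t\in\cA}\lambda_t\geq H(M_{\cA})=|F|+H(M_{\cA}|F)$. Averaging over $\cA$ gives
\begin{equation}\label{eqfinal}
\rho\geq K_0,\qquad \frac1T\sum_{t\in\cT}\lambda_t\geq\frac{|F|+K_0}\tau .
\end{equation}
Under (P1), take $\cG_{\cS}\triangleq\cE_{\cS}^c$. Then $F_{\cG_{\cS}}$ is uniform and independent of $(M_{\cS},F_{\cE_{\cS}})$, so $\Delta=0$. Moreover, $a\leq\alpha$. Proposition \ref{prop} gives $K_0\geq\rho^\star(\alpha)|F|$, and \eqref{eqfinal} proves the converse of Theorem \ref{th1}.

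\section{Converse proof of Theorem \ref{th2}}\label{secc2}

Consider a scheme that satisfies (P2) or (P3), and let $F$ be uniform. No set of hidden records is given to us. We construct random sets $\cG_{\cS}$, which may depend on the file and on the shares, and apply Proposition \ref{prop} conditionally on them.

\subsection{Short lists rarely contain a record}
\begin{lem}\label{lemlist}
Let $n,N\geq1$, $\cS\in[\cT]^{=z}$, $i\in\intv{1}{n}$, and $c\geq0$. Let $\cL=\cL(M_{\cS},F_{-i})\subseteq\{0,1\}^N$ be a list that always has at most $2^{N-c}$ elements. Under (P2) or (P3),
\[
\PP[F_i\in\cL]\leq\alpha+3e^\epsilon2^{-c/2}.
\]
\end{lem}
\begin{proof}
Assume (P3). Replace $F_i$ by an independent uniform record, and let $M'_{\cS}$ be the shares of the modified file under fresh randomness. Apply (P3) to each pair of files with $\mathcal D=\{y:f_i\in\cL(y,f_{-i})\}$, and average. This gives
\[
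\PP[F_i\in\cL]\leq e^\epsilon\,\PP[F_i\in\cL(M'_{\cS},F_{-i})]+\alpha\leq e^\epsilon2^{-c}+\alpha,
\]
because $F_i$ is uniform and independent of $(M'_{\cS},F_{-i})$.

Assume (P2). Generate $F_i$ as $X_W$, where $X_0,X_1$ are uniform records, $W$ is a uniform bit, and $X_0,X_1,W,F_{-i},R$ are independent. Let $U\triangleq(X_0,X_1,F_{-i})$. Given $U$, the records are independent and the file has entropy at most one. Hence
\[
1-H(W|M_{\cS},U)=I(W;M_{\cS}|U)\leq I(F;M_{\cS}|U)\leq\alpha .
\]
Let $B$ be the indicator of $X_{1-W}\in\cL$. Since $X_{1-W}$ is uniform and independent of $\cL$, we have $\PP[B=1]\leq2^{-c}$. The binary entropy of $x$ is at most $2\sqrt x$, so $H(B)\leq2\cdot2^{-c/2}$.

The event $\{B=0,\ F_i\in\cL\}$ occurs exactly when $B=0$ and one of $X_0,X_1$ lies in $\cL$. It is therefore determined by $(M_{\cS},U,B)$. On this event, $W$ is the index of the only candidate in $\cL$. Thus
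\[
H(W|M_{\cS},U)\leq H(B)+H(W|M_{\cS},U,B)\leq H(B)+1-\PP[B=0,\ F_i\in\cL].
\]
Combining these bounds gives $\PP[F_i\in\cL]\leq\alpha+H(B)+\PP[B=1]\leq\alpha+3\cdot2^{-c/2}$.
\end{proof}

Set $c\triangleq2\log(Ne^\epsilon)$. Write $P(F_i|M_{\cS},F_{-i})$ for the conditional probability evaluated at the realized values, and define the random set
\begin{equation}\label{eqrandG}
\cG_{\cS}\triangleq\{i:P(F_i|M_{\cS},F_{-i})\leq2^{c-N}\}.
\end{equation}
At most $2^{N-c}$ values of a record can have conditional probability above $2^{c-N}$. Applying Lemma \ref{lemlist} to the list of these values gives
\begin{equation}\label{eqsize}
\PP[i\notin\cG_{\cS}]\leq\alpha+3/N\quad\text{for all $i$ and $\cS$}.
\end{equation}

\subsection{The selected records are jointly hidden}
Each record in $\cG_{\cS}$ is hard to guess from $M_{\cS}$ and the other records. However, the set $\cG_{\cS}$ carries up to $n$ bits of information. Conditioning on it for each record in turn could lose $n^2$ bits in total. Recursive halving reduces this loss to about $n\log n$ bits.

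\begin{lem}\label{lemjoint}
For each $\cS\in[\cT]^{=z}$, the set in \eqref{eqrandG} satisfies
\[
H(F|M_{\cS},\cG_{\cS},F_{\cG_{\cS}^c})\geq N\,\EE|\cG_{\cS}|-n(c+1+\lceil\log n\rceil).
\]
\end{lem}
\begin{proof}
For $\cI\subseteq\intv{1}{n}$, define $\cG(\cI)\triangleq\cG_{\cS}\cap\cI$ and
\[
\Phi(\cI)\triangleq H(F|M_{\cS},\cG(\cI),F_{\cG(\cI)^c}).
\]
First let $\cI=\{i\}$. Put $Y\triangleq(M_{\cS},F_{-i})$, and let $B$ be the indicator of $i\in\cG_{\cS}$. When $B=0$, the conditioning determines $F$. When $B=1$,
\[
P(F_i|Y,B)\leq\frac{P(F_i|Y)}{P(B|Y)}\leq\frac{2^{c-N}}{P(B|Y)} .
\]
Hence
\begin{equation}\label{eqleaf}
\Phi(\{i\})=\EE\left[B\log\frac1{P(F_i|Y,B)}\right]\geq(N-c)\,\EE B-H(B|Y)\geq N\,\PP[i\in\cG_{\cS}]-c-1 .
\end{equation}
Next let $\cI$ be the disjoint union of $\cI_1$ and $\cI_2$. Then
\begin{align}
\Phi(\cI)&\stackrel{(a)}\geq\sum_{l=1}^2H(F|M_{\cS},\cG(\cI_1),\cG(\cI_2),F_{\cG(\cI_l)^c})\nonumber\\
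&\stackrel{(b)}\geq\Phi(\cI_1)-H(\cG(\cI_2))+\Phi(\cI_2)-H(\cG(\cI_1))\nonumber\\
&\geq\Phi(\cI_1)+\Phi(\cI_2)-|\cI|,\label{eqmerge}
\end{align}
where
\begin{enumerate}[(a)]
\item is the inequality $H(X_1,X_2|Z)\geq H(X_1|X_2,Z)+H(X_2|X_1,Z)$ with $X_l=F_{\cG(\cI_l)}$ and $Z=(M_{\cS},\cG(\cI),F_{\cG(\cI)^c})$;
\item holds because conditioning on a further random variable lowers an entropy by at most the entropy of that variable.
\end{enumerate}
Apply \eqref{eqmerge} along a binary tree of depth $\lceil\log n\rceil$ whose root is $\intv{1}{n}$ and whose leaves are the singletons. Each level loses at most $n$ bits. Using \eqref{eqleaf} at the leaves proves the lemma.
\end{proof}

\subsection{Lower bounds on storage and randomness}
Let $\mathbf G\triangleq(\cG_{\cS})_{\cS\in[\cT]^{=z}}$, so that $H(\mathbf G)\leq n\binom Tz$. Given any value of $\mathbf G$, the file is still a function of any $\tau$ shares. Proposition \ref{prop} therefore applies to the conditional distribution. Denote its parameters by $a(\mathbf G)$ and $\Delta(\mathbf G)$. By \eqref{eqsize}, $\EE\,a(\mathbf G)\leq\alpha+3/N$. By Lemma \ref{lemjoint},
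\begin{align*}
\EE\,\Delta(\mathbf G)&=\sum_{\cS\in[\cT]^{=z}}\left(N\,\EE|\cG_{\cS}|-H(F|M_{\cS},\mathbf G,F_{\cG_{\cS}^c})\right)\\
&\leq\binom Tz\left(n(c+1+\lceil\log n\rceil)+H(\mathbf G)\right)=O\big(n(\log(nN)+\epsilon)\big).
\end{align*}
For the unconditioned distribution, it follows that
\begin{align*}
K_0&\geq\frac1{\binom T\tau}\sum_{\cA\in[\cT]^{=\tau}}H(M_{\cA}|F,\mathbf G)\\
&\stackrel{(a)}\geq nN\,\EE\,\rho^\star(a(\mathbf G))-\tau z\,\EE\,\Delta(\mathbf G)\\
&\stackrel{(b)}\geq nN\rho^\star(\alpha)-O\big(n(\log(nN)+\epsilon)\big),
\end{align*}
where
\begin{enumerate}[(a)]
\item follows from Proposition \ref{prop};
\item holds because $\rho^\star$ is convex, non-increasing, and $\tau$-Lipschitz.
\end{enumerate}
Substituting this bound in \eqref{eqfinal} proves the converse of Theorem \ref{th2}.

\section{Concluding remarks}\label{secconcl}
We determined the storage and randomness rates needed when any $\tau$ of $T$ servers must recover a file and any $z$ servers may see at most a fraction $\alpha$ of its records. When $n\to\infty$ and $\log n+\epsilon=o(N)$, the same rates are optimal for mutual information privacy of independent records with unknown distributions, and for $(\epsilon,\alpha)$-differential privacy. They equal the rates for uniform files when $\alpha\leq z/T$, and strictly exceed them when $z/T<\alpha<1-\binom{\tau-1}z/\binom Tz$. Two cases remain open: conditions (P2) and (P3) for records of bounded length, and different exposure limits imposed on several coalition sizes at once.

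\appendices
\section{Proof of Theorem \ref{th3}}\label{app}

\subsection{Separate schemes}
Fix a record $i$. Let $Nx_t$ be the size of its piece at Server $t$, and let $a_i$ be the fraction of the sets $\cS\in[\cT]^{=z}$ with $i\in\cE_{\cS}$. Call a set of servers \emph{heavy} if its values $x_t$ sum to at least one. Every set of size $\tau$ is heavy, since it recovers $F_i$. If $i\notin\cE_{\cS}$, then the pieces held by $\cS$ are independent of a uniform $F_i$, so every set of $k$ servers outside $\cS$ is heavy.

We use the exchangeability argument behind inverse sampling \cite{haldane,pathak}. Order the servers uniformly at random as $t_1,\dots,t_T$. Say that $s\in\intv{0}{\tau}$ is \emph{good} if every subset of size $s$ of $\{t_1,\dots,t_{s+1}\}$ is heavy. This is well defined because $T>\tau$. The value $0$ is not good, and $\tau$ is good. If $s<\tau$ is good, then so is $s+1$, because any $s+1$ of the first $s+2$ servers include $s$ of the first $s+1$.

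Let $\sigma$ be the smallest good value. The event $\sigma=s$ says that $s$ is good and $s-1$ is not, so it is invariant under permutations of $t_1,\dots,t_s$. Hence
\[
\frac1T\sum_{t\in\cT}x_t=\EE\,x_{t_1}\stackrel{(a)}=\EE\left[\frac{x_{t_1}+\dots+x_{t_\sigma}}\sigma\right]
\stackrel{(b)}\geq\EE\left[\frac1\sigma\right]\stackrel{(c)}\geq\frac{a_i}\tau+\frac{1-a_i}k,
\]
where
\begin{enumerate}[(a)]
\item follows from this invariance;
\item holds because $\{t_1,\dots,t_\sigma\}$ is heavy;
\item holds because $\sigma\leq\tau$ always, and $\sigma\leq k$ whenever the set $\cS$ of the last $z$ servers has $i\notin\cE_{\cS}$. Here $\cS$ is disjoint from $\{t_1,\dots,t_{k+1}\}$ since $k+1+z\leq T$.
\end{enumerate}
By (P1), $\sum_ia_i\leq\alpha n$. Summing over $i$ proves (i).

\subsection{Arbitrary distributions}
Regard the whole file as a single record. The hypothesis is then (P2) with $n=1$ and $N=|F|$. Let $\mathcal K\in[\cT]^{=k}$, and choose $\cS\in[\cT]^{=z}$ disjoint from $\mathcal K$. Let $\cL(M_{\cS})$ be the list of the outputs of the decoder for $\cS\cup\mathcal K$ over all possible values of $M_{\mathcal K}$. This list always contains $F$. It has at most $2^{|F|-c}$ elements, where $c\triangleq|F|-\sum_{t\in\mathcal K}\lambda_t$.

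If $c\geq0$, then Lemma \ref{lemlist} gives $1\leq\alpha+3\cdot2^{-c/2}$. In all cases, therefore, $c\leq2\log\frac3{1-\alpha}$. Averaging over $\mathcal K$ proves (ii).

\end{document}
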